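\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\gCor}{\mathrm{gCor}}

\title{A Short Proof of the Asymptotic Normality of\\ Gini Correlation in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sang and Dang proved that, under independence, the sample categorical Gini covariance is asymptotically normal when the sample size and the dimension diverge. Their proof checks the hypotheses of the martingale central limit theorem by a long calculation. We prove the theorem under the same conditions from one moment identity and a Taylor expansion. The conditional variance of each single increment of the statistic is already close to a constant, so the increments can be exchanged one at a time for independent normal variables. No central limit theorem is quoted, and no case analysis is needed. The argument also gives an explicit error bound that is uniform in the number of classes.
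\end{abstract}

\tableofcontents

\section{Introduction}
The categorical Gini covariance of Dang \emph{et al.}~\cite{Dang} compares the spread of a random vector $\X\in\mathbb{R}^p$ with its spread inside the classes of a categorical variable $Y$. Let $Y$ have $K\ge2$ levels $L_1,\dots,L_K$ with probabilities $p_1,\dots,p_K>0$. Write $\Delta$ for the mean distance between two independent copies of $\X$, and $\Delta_k$ for the same quantity under the law of $\X$ given $Y=L_k$. Then
\[
\gCov(\X,Y)=\Delta-\sum_{k=1}^Kp_k\Delta_k,\qquad \gCor(\X,Y)=\frac{\gCov(\X,Y)}{\Delta}.
\]
Both vanish exactly when $\X$ and $Y$ are independent. The main theorem of Sang and Dang \cite[Theorem 2.1]{SD} says that in this case the standardized $U$-estimator of $\gCov(\X,Y)$ has a normal limit in high dimension. It yields a $K$-sample test that needs no permutations.

Under independence the estimator is a weighted degenerate $U$-statistic, and there are three established routes to normal limits for statistics of this kind. Hall~\cite{Hall} applied the martingale central limit theorem in the unweighted case. Martingale limit theory is also used by Gao \emph{et al.}~\cite{GFLS} for distance correlation, by Gao and Shao~\cite{GS} for two samples, and in \cite{SD}. The main task on this route is to control the sum of all conditional variances; in \cite{SD} that is done for $K=3$, through three forms of the increment and their cross moments. A second route is the theorem of de Jong~\cite{deJong}, quantified by D\"obler and Peccati~\cite{DP}. It reduces the problem to the fourth moment of the whole statistic, but has a substantial proof of its own. A third route, taken by Wang and Xu~\cite{WX} and Huang \emph{et al.}~\cite{Huang} for related statistics, replaces the observations or their spectral features by Gaussian vectors. It leads to a Gaussian quadratic form, whose normality must then be shown.

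Our objective is a direct proof that needs none of these theorems. We split the statistic into the same increments as in \cite{Hall,SD}, and observe that the conditions of \cite{SD} control each conditional variance separately. Each increment can therefore be compared with a normal variable of nonrandom variance. The comparison is the replacement method of Lindeberg~\cite{Lindeberg}. Its use for dependent summands is classical, and the closest formulation is that of Chatterjee \cite[Theorem 1.1]{Chatterjee}, who also bounds conditional variances one at a time, for exchangeable sequences. We prove the few lines of it that we need. The tools are thus old, and what we contribute is their arrangement, whose gains are
\begin{itemize}
\item fewer prerequisites. The normal limit comes straight from L\'evy's continuity theorem.
\item less calculation. One identity for a sum of independent variables gives both estimates that are needed. No covariance between the conditional variances of different increments occurs.
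\item uniformity. The classes enter only through a bound on the weights, so all $K$ and all class sizes are handled together.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean norm, $\ii$ for the imaginary unit, and $F$ for the distribution of $\X$. Both $p$ and $F$ may change with the sample size.

Section~\ref{sec:inf} writes the estimator as a single weighted sum and states the results. Section~\ref{sec:con} concludes. The proofs are in the Appendix. The whole proof of the main theorem consists of Sections~\ref{sec:rep}, \ref{sec:lem} and~\ref{sec:proof}.

\section{Inference for Gini covariance and correlation in high dimension}\label{sec:inf}

\subsection{Sample Gini correlation}
As in \cite{SD}, let $(\X_1,Y_1),\dots,(\X_n,Y_n)$ be independent copies of $(\X,Y)$, with $K$ and $p_1,\dots,p_K$ fixed. Let $n_k$ count the labels equal to $L_k$, and put $\hat p_k=n_k/n$ and $n_*=\min_kn_k$. Let $\hat\Delta$ be the average of $\|\X_i-\X_j\|$ over all pairs $i<j$, and $\hat\Delta_k$ the average over the pairs inside class $k$. For $n_*\ge2$ the estimators are
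\[
\gCov_n(\X,Y)=\hat\Delta-\sum_{k=1}^K\hat p_k\hat\Delta_k,\qquad
\gCor_n(\X,Y)=\frac{\gCov_n(\X,Y)}{\hat\Delta}.
\]
The event $n_*<2$ has probability tending to zero, and all statistics may be defined arbitrarily on it.

From now on $\X$ and $Y$ are independent, and we condition on the labels unless we say otherwise. The $\X_i$ are then i.i.d.\ from $F$, and the $n_k$ are constants.

\subsection{U-estimators and weighted representation}\label{sec:rep}
For $i\ne j$ let $b_{ij}=\hat p_k\binom{n_k}{2}^{-1}=\frac{2}{n(n_k-1)}$ if $i$ and $j$ both lie in class $k$, and $b_{ij}=0$ if they lie in different classes. The coefficient of $\|\X_i-\X_j\|$ in $\gCov_n(\X,Y)$ is
\[
w_{ij}=\binom n2^{-1}-b_{ij},\qquad\text{and}\qquad \sum_{j:\,j\ne i}w_{ij}=\frac2n-\frac2n=0\quad\text{for each } i.
\]
The double centered distance is
\[
d(\x,\y)=\|\x-\y\|-u(\x)-u(\y),\qquad u(\x)=\E\|\x-\X\|-\Delta/2,
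\]
and it satisfies $\E d(\x,\X)=0$ for every $\x$. As the rows of $(w_{ij})$ sum to zero, the terms in $u$ cancel and
\begin{equation}\label{rep}
\gCov_n(\X,Y)=\sum_{i<j}w_{ij}\,d(\X_i,\X_j).
\end{equation}

We need two facts about the weights. First, $\sum_{i<j}b_{ij}=1$, so
\begin{equation}\label{s}
s^2:=\sum_{i<j}w_{ij}^2=\sum_{k=1}^K\hat p_k^2\binom{n_k}2^{-1}-\binom n2^{-1}
=\frac2{n^2}\Big(\sum_{k=1}^K\frac{n_k}{n_k-1}-\frac n{n-1}\Big)\ge\frac K{n^2}.
\end{equation}
The inequality holds because $\frac{n_k}{n_k-1}\ge\frac n{n-1}\ge1$ and $2(K-1)\ge K$. Second, if $i$ lies in class $k$, then $w_{ij}$ is a difference of two numbers in $[0,\frac2{n(n_k-1)}]$, so $|w_{ij}|\le4/(nn_k)$. Hence
\begin{equation}\label{m}
\frac{|w_{ij}|}s\le m_i:=\frac4{\sqrt K\,n_k},\qquad
\mu^2:=\sum_{i=1}^nm_i^2=\frac{16}K\sum_{k=1}^K\frac1{n_k}\le\frac{16}{n_*}.
\end{equation}

\subsection{Asymptotic normality}
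Let $\sigma^2=\E d^2(\X_1,\X_2)>0$, and define
\[
\kappa=\frac{\E d^4(\X_1,\X_2)}{\sigma^4},\qquad
\theta=\frac{\E\, d(\X_1,\X_3)d(\X_2,\X_3)d(\X_1,\X_4)d(\X_2,\X_4)}{\sigma^4}.
\]
In this notation the conditions of \cite{SD} are
\begin{description}
\item[C1.] $\E\|\X\|^4<\infty$;
\item[C2.] $\kappa/n\to0$;
\item[C3.] $\theta\to0$.
\end{description}
The summands in \eqref{rep} are centered and uncorrelated, so the variance of $\gCov_n(\X,Y)$ is
\[
\sigma_0^2=s^2\sigma^2=\bigg(\sum_{k=1}^K\hat p_k^2\binom{n_k}2^{-1}-\binom n2^{-1}\bigg)\E d^2(\X_1,\X_2).
\]
The first assertion below is Theorem 2.1 of \cite{SD}. The second is the bound from which we deduce it.

\begin{theorem}\label{main}
Let $\X$ and $Y$ be independent. If \textbf{C1}--\textbf{C3} hold as $n_*\to\infty$ and $p\to\infty$, then
\[
T_n:=\frac{\gCov_n(\X,Y)}{\sigma_0}\stackrel{d}{\longrightarrow}\mathcal N(0,1).
\]
Moreover, under \textbf{C1} alone, for any $K\ge2$, any labels with $n_*\ge2$ and any real $t$,
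\begin{equation}\label{bound}
\Big|\E\big(e^{\ii tT_n}\bigm|Y_1,\dots,Y_n\big)-e^{-t^2/2}\Big|
\le t^2\sqrt\theta+(2t^2+3|t|^3)\sqrt{\frac\kappa{n_*}}.
\end{equation}
\end{theorem}

\begin{remark}\label{design}
In the sampling model every $n_k$ has order $n$. If the class sizes are fixed by design instead, \eqref{bound} gives the normal limit under \textbf{C1}--\textbf{C3} whenever $n/n_*$ is bounded. It also gives the limit for arbitrary class sizes, and for growing $K$, once \textbf{C2} is read as $\kappa/n_*\to0$. Some such change is necessary: Section~\ref{sec:ex} shows that \textbf{C1}--\textbf{C3} and $n_*\to\infty$ do not suffice if a class proportion is allowed to vanish.
\end{remark}

In practice $\sigma^2$ is unknown. For $n\ge4$ let $\rho_i=\sum_j\|\X_i-\X_j\|$, and set
\[
A_{ij}=\|\X_i-\X_j\|-\frac{\rho_i+\rho_j}{n-2}+\frac{\rho_1+\dots+\rho_n}{(n-1)(n-2)},\qquad
\hat\sigma_0^2=\frac{s^2}{n(n-3)}\sum_{i\ne j}A_{ij}^2.
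\]
The next result is Theorem 2.2 and Corollary 2.1 of \cite{SD}. We include a short proof for completeness.

\begin{theorem}\label{stud}
Let $\X$ and $Y$ be independent. If \textbf{C1}--\textbf{C3} hold as $n_*\to\infty$ and $p\to\infty$, then $\hat\sigma_0/\sigma_0\to1$ in probability, and
\[
\frac{\gCov_n(\X,Y)}{\hat\sigma_0}=\frac{\hat\Delta}{\hat\sigma_0}\,\gCor_n(\X,Y)\stackrel{d}{\longrightarrow}\mathcal N(0,1).
\]
\end{theorem}

\subsection{High-dimensional K-sample test}
The test of \cite{SD} rejects equality of the $K$ class distributions when $\gCov_n(\X,Y)/\hat\sigma_0$ exceeds the upper $\alpha$ point of $\mathcal N(0,1)$. By Theorem~\ref{stud} its size tends to $\alpha$. The ratio $\hat\sigma_0/\sigma_0$ does not depend on the labels, so the same holds in the designs for which Remark~\ref{design} gives a normal limit.

\section{Conclusions and future work}\label{sec:con}
The normal limit of the Gini covariance can be read off one increment at a time. Conditions \textbf{C2} and \textbf{C3} make the conditional variance of an increment nearly constant, and \textbf{C2} makes its third moment negligible. The proof uses only that the distance is symmetric and has a finite fourth moment. It therefore applies unchanged to the kernel Gini covariance, which \cite{SD} proposes for further study.

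We have treated only the null distribution, and have not revisited the power result of \cite{SD}. For growing $K$, a regime studied by Jim\'enez-Gamero and Sillero-Denamiel~\cite{JS}, we do not claim that the conditions in Remark~\ref{design} are sharp. It would be useful to have an equally short argument that lets a large number of classes take the place of \textbf{C3}.

\section{Appendix}
Let $\X,\X_1,\X_2,\dots$ be i.i.d.\ from $F$. Put $h=d/\sigma$ and
\[
g(\x,\y)=\E\, h(\X,\x)h(\X,\y),\qquad q(\x,\y)=\E\, h^2(\X,\x)h^2(\X,\y).
\]
Under \textbf{C1} all the expectations below are finite. By Fubini's theorem,
\[
\E g(\X,\X)=1,\qquad \E q(\X,\X)=\kappa,\qquad \E g^2(\X_1,\X_2)=\theta.
\]
By the Cauchy--Schwarz inequality, $g^2(\x,\x)\le q(\x,\x)$, $\E q(\X_1,\X_2)\le\kappa$ and $\kappa\ge1$.

\subsection{A lemma}\label{sec:lem}
\begin{lemma}\label{lem}
For real numbers $c_1,\dots,c_{l-1}$ let $v=\sum_jc_j^2$ and $r=\sum_jc_j^4$, and define
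\[
S(\x)=\sum_{j<l}c_jh(\X_j,\x),\qquad D=S(\X_l),\qquad V=\int S^2\,dF.
\]
Given $\X_1,\dots,\X_{l-1}$, the variable $D$ has mean $0$ and variance $V$. Moreover,
\[
\E|D|^3\le\sqrt{3\kappa}\,v^{3/2},\qquad \E|V-v|\le\sqrt{\kappa r}+\sqrt{2\theta}\,v.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\int S\,dF=0$. For fixed $\x$, the summands of $S(\x)$ are independent and centered, so $\E S^2(\x)=v\,g(\x,\x)$ and $\E D^2=\E V=v$. For the same reason, a term in the expansion of $S^2(\x)S^2(\y)$ has mean zero unless its four indices coincide or form two pairs. Thus
\begin{equation}\label{id}
\E\, S^2(\x)S^2(\y)=r\,q(\x,\y)+(v^2-r)\big\{g(\x,\x)g(\y,\y)+2g^2(\x,\y)\big\},
\end{equation}
where $0\le r\le v^2$.

For $\y=\x$ the right side is at most $3v^2q(\x,\x)$. Integrating in $\x$ gives $\E D^4\le3\kappa v^2$, and so $\E|D|^3\le(\E D^2\,\E D^4)^{1/2}\le\sqrt{3\kappa}\,v^{3/2}$.

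Integrating \eqref{id} against $F\times F$ instead gives $\E V^2\le\kappa r+(1+2\theta)v^2$. Hence $\E(V-v)^2\le\kappa r+2\theta v^2$, which implies the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec:proof}
Let $D_l,V_l,v_l,r_l$ be the quantities of Lemma~\ref{lem} for the coefficients $c_j=w_{jl}/s$, $j<l$. By \eqref{m} and symmetry, $|c_j|\le\min(m_j,m_l)$. Together with \eqref{rep} and \eqref{s}, this gives
\begin{equation}\label{facts}
T_n=\sum_{l=1}^nD_l,\qquad \sum_{l=1}^nv_l=1,\qquad v_l\le\mu^2,\qquad r_l\le m_l^2v_l.
\end{equation}
Take independent $Z_l\sim\mathcal N(0,v_l)$, independent of the data. Their sum is standard normal, and $\E|Z_l|^3\le\sqrt3\,v_l^{3/2}\le\sqrt{3\kappa}\,v_l^{3/2}$. With $R_l=\sum_{j<l}D_j+\sum_{j>l}Z_j$ we have the telescoping sum
\[
\E e^{\ii tT_n}-e^{-t^2/2}=\sum_{l=1}^n\E\Big\{e^{\ii tR_l}\big(e^{\ii tD_l}-e^{\ii tZ_l}\big)\Big\}.
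\]
Neither $\X_l$ nor $Z_l$ occurs in $R_l$, so in the $l$th term we integrate over these two variables first. Under that integration $D_l$ and $Z_l$ have mean zero and variances $V_l$ and $v_l$. Taylor's bound $|e^{\ii x}-1-\ii x+x^2/2|\le|x|^3/6$, followed by Lemma~\ref{lem} and \eqref{facts}, yields
\begin{align*}
\big|\E e^{\ii tT_n}-e^{-t^2/2}\big|
&\le\frac{t^2}2\sum_l\E|V_l-v_l|+\frac{|t|^3}6\sum_l\big(\E|D_l|^3+\E|Z_l|^3\big)\\
&\le\frac{t^2}2\Big(\sqrt{2\theta}+\sqrt\kappa\sum_lm_l\sqrt{v_l}\Big)+|t|^3\sqrt{\frac\kappa3}\,\sum_lv_l^{3/2}.
\end{align*}
Both sums in the last line are at most $\mu$, the first by the Cauchy--Schwarz inequality and the second because $\sqrt{v_l}\le\mu$. Since $\mu\le4/\sqrt{n_*}$, this proves \eqref{bound}.

Finally, let the labels be random. Then $n_*/n\to\min_kp_k>0$ in probability, so by \textbf{C2} and \textbf{C3} the right side of \eqref{bound} tends to $0$ in probability. The left side never exceeds $2$, so its mean tends to $0$. Thus the unconditional characteristic function of $T_n$ tends to $e^{-t^2/2}$, and L\'evy's continuity theorem finishes the proof. \qed

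\subsection{Proof of Theorem \ref{stud}}
We view the centering in $A_{ij}$ as a projection, in the spirit of Sz\'ekely and Rizzo~\cite{SR}. Identify symmetric arrays indexed by $i\ne j$ with vectors in $\mathbb R^N$, $N=\binom n2$. The arrays of the form $(z_i+z_j)$ make up a subspace $\mathcal L$ of dimension $n$, and $\mathcal L^\perp$ consists of the arrays with zero row sums. Let $P$ be the orthogonal projection onto $\mathcal L^\perp$, and let $\hh=(h(\X_i,\X_j))_{i<j}$. The array $(A_{ij})$ has zero row sums and differs from $\sigma\hh$ by an element of $\mathcal L$. So it equals $\sigma P\hh$, and
\[
\hat\sigma_0^2/\sigma_0^2=\|P\hh\|^2/(N-n).
\]
The entries of $\hh$ are orthonormal random variables. Therefore $\E\|\hh\|^2=N$, and the nonnegative difference $\|\hh\|^2-\|P\hh\|^2$ has mean $\operatorname{tr}(I-P)=n$. Also $\operatorname{Var}\|\hh\|^2\le N(2n-3)\kappa\le4N^2\kappa/n$, because each pair meets $2n-3$ pairs, itself included. It follows that
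\[
\E\Big|\frac{\|P\hh\|^2}N-1\Big|\le\frac nN+2\sqrt{\frac\kappa n}\to0.
\]
Hence $\hat\sigma_0/\sigma_0\to1$ in probability, and Theorem~\ref{main} and Slutsky's theorem give the normal limit. \qed

\subsection{The example in Remark \ref{design}}\label{sec:ex}
Take $K=2$, $n_1=\nu$, $n=\nu^4$ and $p=\nu^3$, with $\nu\to\infty$. Let $F$ be uniform on $p$ points of $\mathbb R^p$ at mutual distance $1$. On these points $d(\x,\y)=1/p-\mathbf 1\{\x=\y\}$, so $\sigma^2=(p-1)/p^2$ and $g=-d/(p\sigma^2)$. Thus $\kappa\le\sigma^{-2}\le2p$ and $\theta=1/(p-1)$, and \textbf{C1}--\textbf{C3} hold.

The sum of $w_{ij}^2$ over the pairs inside class 1 is asymptotic to $2/n^2$, and so is $s^2$. The other pairs therefore contribute to $T_n$ a centered term of variance $o(1)$. With probability at least $1-\nu^2/p$ the observations in class 1 are distinct. In that case $h=(p-1)^{-1/2}$ on each of their pairs, and by the Cauchy--Schwarz inequality these pairs contribute at most $\nu(p-1)^{-1/2}$ in absolute value. So $T_n\to0$ in probability, although $n_*\to\infty$.

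\end{document}
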